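# Convergence rates of the Gibbs sampler via the ECM algorithm: A sharp bound for log-concave posteriors

Claude

*Autonomous unpublished manuscript*

## Summary

The speed of a Gibbs sampler is often predicted from that of the EM or ECM algorithm built on the same conditional distributions, with a normal approximation as justification. We turn this prediction into an exact inequality. Suppose that the complete data come from an exponential family, that the natural parameter is updated in disjoint blocks ranging over convex sets, and that the observed information is everywhere positive definite. For a forward-and-backward sweep, the $L^2$ convergence rate of the sampler is then at most the supremum of the local rates of ECM. The sample size and dimension are arbitrary, the missing data may be discrete, and no condition number appears. Over replicated data and exponentially tilted priors, the worst rates of the two algorithms are equal. For general linear space-filling constraints on $R^d$, the inequality holds when the complete-data information is constant and can fail otherwise. In probit regression with normal covariates, bounded signal, a flat prior and $d=o(n)$ coefficients, the spectral gap is asymptotic to one minus the ECM rate at the mode, uniformly over all such constraints.

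*Some key words:* Brascamp–Lieb inequality; Data augmentation; ECM algorithm; Fraction of missing information; Gibbs sampler; Probit regression; Space-filling condition; Spectral gap.

## 1. Introduction

The ECM algorithm (Meng & Rubin, 1993) and the Gibbs sampler are assembled from the same parts. Where one takes a conditional expectation or a conditional mode, the other makes a conditional draw. Meng & Rubin closed their paper by proposing that ECM, whose convergence is easier to understand, be used to start and monitor the sampler. The rate of ECM is an eigenvalue of a $d\times d$ matrix, whereas that of the sampler is the norm of an operator on a function space. We show that the first controls the second.

To fix notation, let $z$ denote the missing data and suppress the observed data. Write the joint posterior density of $(\theta,z)$ as proportional to $\exp\{-U(\theta,z)\}$ with respect to $d\theta\,\nu(dz)$, where $\theta$ ranges over an open convex set $\Theta\subseteq R^d$. The posterior of $\theta$, assumed proper, is $\pi\propto e^{-V}$. The complete, missing and observed information matrices, with the prior included, are

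$$I_{\rm com}=E(\nabla^2U\mid\theta),\qquad I_{\rm mis}={\rm var}(\nabla U\mid\theta),\qquad I_{\rm obs}=\nabla^2V=I_{\rm com}-I_{\rm mis}. \tag{1·1}$$

All three are functions of $\theta$. When $\theta$ is the natural parameter of a complete-data exponential family,

$$U(\theta,z)=A(\theta)-\theta^{\rm T}t(z),\qquad V=A-B,\qquad B(\theta)=\log\int e^{\theta^{\rm T}t(z)}\nu(dz), \tag{1·2}$$

so that $I_{\rm com}=\nabla^2A$ and $I_{\rm mis}=\nabla^2B$.

At a mode, the rate of EM is the largest eigenvalue of the fraction of missing information $I_{\rm com}^{-1}I_{\rm mis}$ (Dempster, Laird & Rubin, 1977). Meng (1994) gave the corresponding formula for ECM. Let $\rho(\theta)$ be this formula, evaluated at an arbitrary $\theta$, for CM-steps taken in the order $1,\ldots,S,\ldots,1$. Let $\lambda$ be the $L^2$ rate of the matching sampler. Under the conditions of Theorem 1 or Theorem 2(a), which include positive definiteness of $I_{\rm obs}$, we prove

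$$\lambda\leq\sup_{\theta\in\Theta}\rho(\theta). \tag{1·3}$$

The same number bounds the factor by which one ordinary forward sweep reduces the $\chi^2$ divergence from the posterior.

For normal targets, the agreement of sampling and maximization rates is classical (Goodman & Sokal, 1989; Amit, 1991; Sahu & Roberts, 1999). For other targets, Liu, Wong & Kong (1994) identified the rate of data augmentation with a squared maximal correlation. This is rarely computable, and the EM rate has served as an approximate substitute in the design of samplers (van Dyk & Meng, 2001). Ascolani & Zanella (2024) justify a normal approximation to warm-start mixing times for a fixed number of global parameters, and explain why their method does not reach the spectral gap.

For log-concave targets, Ascolani, Lavenant & Zanella (2024) bound the entropy contraction of the random scan in terms of a condition number, and Goyal, Deligiannidis & Kantas (2025) treat systematic scans by isoperimetry. Such bounds use constants that control the target over the whole space. In (1·3), information matrices are compared only at the same point and nothing is lost in the constant. We know of no earlier finite-sample inequality of this kind for a general class of missing-data models.

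The idea is simplest when $S=1$. For $f(\theta)=E\{h(z)\mid\theta\}$, the Cramér–Rao inequality bounds $\nabla f$ in terms of $I_{\rm mis}$ and ${\rm var}(h\mid\theta)$. The inequality of Brascamp & Lieb (1976) bounds ${\rm var}(f)$ in terms of $I_{\rm obs}$ and $\nabla f$. Together they give (1·3); Chewi & Pooladian (2023) paired the same two inequalities in optimal transport. With several steps there is an obstacle, because each step involves the information at the point that the sweep has reached, while the Brascamp–Lieb inequality involves it at the point where the sweep began. We remove this obstacle by showing that the Brascamp–Lieb inequality needs only certain conditional means of the gradient.

Section 2 gives examples and § 3 defines the two rates. Section 4 proves (1·3) and shows where it fails. Section 5 shows when it is attained, and § 6 discusses its scope.

## 2. Motivating examples

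In the first example the bound is an equality in finite samples. The second has many steps, discrete missing data and unbounded information. The third allows overlapping steps.

*Example 1: A conjugate family with missing observations.* Let $n$ observations come from a regular minimal exponential family with density $\exp\{\theta^{\rm T}y-\psi(\theta)\}$. Take a proper conjugate prior with prior sample size $n_0>0$, and suppose that $m$ observations are missing. Then $I_{\rm com}=(n_0+n)\nabla^2\psi$ and $I_{\rm mis}=m\nabla^2\psi$, so Theorem 1 with $S=1$ gives

$$\lambda\leq m/(n_0+n). \tag{2·1}$$

Posterior expectations of $\nabla\psi(\theta)$ are linear in the data (Diaconis & Ylvisaker, 1979). The centred components of $\nabla\psi$ are therefore eigenfunctions with eigenvalue $m/(n_0+n)$, and equality holds in (2·1) whenever they have finite posterior variance. Diaconis, Khare & Saloff-Coste (2008) and Khare & Zhou (2009) found such rates for families with polynomial eigenfunctions. The present argument covers, for instance, every multinomial log-linear model.

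*Example 2: Under-reported counts with a spatial prior.* Let region $i$ have a Poisson number of cases with mean $e^{\theta_i}$, each reported with known probability $p_i$. Let $\theta\sim N(0,Q^{-1})$. The sampler imputes the unreported counts and then updates the $\theta_i$ one at a time. Here

$$I_{\rm com}=Q+{\rm diag}(e^{\theta_i}),\qquad I_{\rm mis}={\rm diag}\{(1-p_i)e^{\theta_i}\}.$$

Let $\rho_Q$ be the rate of the same sweep for the prior alone. The matrix $\Gamma$ in (3·4) below decreases when the diagonal of $I_{\rm com}$ increases. Hence (3·3) and Theorem 1 give

$$\lambda\leq\max(\rho_Q,\,1-p_1,\ldots,1-p_d)$$

for all observed counts, although the condition number of the posterior is infinite.

*Example 3: Probit regression.* Let $z_i\sim N(x_i^{\rm T}\theta,1)$ independently, with only the sign $y_i$ of $z_i$ observed $(i=1,\ldots,n)$. Under a flat prior,

$$I_{\rm com}=\sum x_ix_i^{\rm T},\qquad I_{\rm obs}=\sum\omega(y_ix_i^{\rm T}\theta)x_ix_i^{\rm T},\qquad \omega=-(\log\Phi)''. \tag{2·2}$$

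The sampler of Albert & Chib (1993) draws $\theta$ in one block. One may instead draw single coefficients or overlapping groups of them.

For one block, Qin & Hobert (2019) showed that the rate stays away from one as $n\to\infty$ with $d$ fixed. Ascolani & Zanella (2025) gave entropy bounds under normal priors that are uniform in the responses and deteriorate as $n/d$ grows. For normal covariates and responses generated by the model, Corollary 2 determines the spectral gap to within a factor $1+o_p(1)$, for every blocking, whenever $d/n\to0$.

## 3. Formal definition of the two rates

We assume that $\nu$ is $\sigma$-finite, that $U(\cdot,z)$ is twice continuously differentiable, and that, for every compact $K\subset\Theta$,

$$\int\Big(\sup_K e^{-U}\Big)\sup_K\big(1+|\nabla U|^2+\|\nabla^2U\|\big)\,d\nu<\infty. \tag{3·1}$$

This permits differentiation under the integral. It is automatic under (1·2) when $B$ is finite on $\Theta$.

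Let $G=\{g_1,\ldots,g_S\}$ be linear constraint functions with null spaces $T_1,\ldots,T_S$. The space-filling condition of Meng & Rubin (1993) then reads $T_1+\cdots+T_S=R^d$, and we assume it throughout. We call $G$ a *partition* if $\theta=(\theta_1,\ldots,\theta_S)$, $\Theta=\Theta_1\times\cdots\times\Theta_S$, and $g_s$ consists of all subvectors other than $\theta_s$.

Step 0 of the sampler draws $z$ given $\theta$, and step $s\geq1$ draws $\theta$ given $z$ and $g_s(\theta)$. Write $E_s$, ${\rm var}_s$ and ${\rm cov}_s$ for moments under these conditional distributions. Each $E_s$ is an orthogonal projection in $L^2$ of the joint posterior, and a forward sweep has transition operator $P=E_0E_1\cdots E_S$.

*Definition 1.* The symmetric sampler performs steps $0,1,\ldots,S,S-1,\ldots,1$ at each iteration. Its rate $\lambda$ is the spectral radius of the resulting chain for $\theta$, acting on functions of mean zero in $L^2(\pi)$.

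This chain has operator $PP^*$, so

$$\lambda=\sup_h\,{\rm var}(Ph)/{\rm var}(h).$$

The supremum may be restricted to any dense class of functions $h(\theta,z)$. In particular, a forward sweep multiplies the $\chi^2$ divergence from the joint posterior by at most $\lambda$. When $S=1$, the symmetric sampler is ordinary data augmentation.

Now fix $\theta$ with $I_{\rm obs}>0$, and give $R^d$ the norm $\|a\|^2=a^{\rm T}I_{\rm com}a$. Let $\Pi_s$ be the orthogonal projection onto $T_s$, and put

$$M_0=I,\qquad M_s=(I-\Pi_s)\cdots(I-\Pi_1),\qquad N=I-M_S^*M_S.$$

Suppose that $\theta$ is a mode and that an ECM iteration starts with error $e_0$. To first order, the $s$th CM-step sends the current error $e$ to $e-\Pi_s(e-I_{\rm com}^{-1}I_{\rm mis}e_0)$. An E-step followed by CM-steps $1,\ldots,S,\ldots,1$ therefore has Jacobian

$$J=I-NI_{\rm com}^{-1}I_{\rm obs},$$

which is the formula of Meng (1994).

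*Definition 2.* The local ECM rate $\rho(\theta)$ is the spectral radius of $J$, whether or not $\theta$ is a mode.

Under (1·2), multiplying the prior by $\exp\{\theta^{\rm T}\nabla V(\theta_0)\}$ leaves (1·1) unchanged and makes $\theta_0$ stationary. If $I_{\rm obs}>0$ on $\Theta$, every value of $\rho$ is thus the actual rate of ECM under some tilted prior.

We need a version of the identity of Xu & Zikatanov (2002). A *schedule* for $a\in R^d$ is a sequence $a_0=a,a_1,\ldots,a_S=0$ with $a_{s-1}-a_s\in T_s$. The space-filling condition says exactly that every $a$ has a schedule. Define the symmetric matrix $\Gamma=\Gamma(\theta)$ by

$$a^{\rm T}\Gamma a=\min\sum_{s=1}^S\|\Pi_sa_s\|^2, \tag{3·2}$$

where the minimum is over schedules for $a$.

**Lemma 1.** *We have $I_{\rm com}N^{-1}=I_{\rm com}+\Gamma$, and hence*

$$\rho(\theta)=\max_{a\neq0}\frac{a^{\rm T}(I_{\rm mis}+\Gamma)a}{a^{\rm T}(I_{\rm com}+\Gamma)a}. \tag{3·3}$$

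*Proof.* Let $\Lambda x=(\Pi_sM_{s-1}x)_s\in T_1\times\cdots\times T_S$. By Pythagoras' theorem, $N=\Lambda^*\Lambda$. If $\Lambda x=0$, then $x$ is orthogonal to every $T_s$, so $N$ is invertible. It follows that

$$a^{\rm T}I_{\rm com}N^{-1}a=\min\Big\{\sum\|b_s\|^2:\Lambda^*b=a\Big\}.$$

The recursion $a_S=0$, $a_{s-1}=b_s+(I-\Pi_s)a_s$ matches solutions of $\Lambda^*b=a$ one-to-one with schedules for $a$. It gives $\|a_{s-1}\|^2=\|b_s\|^2+\|a_s\|^2-\|\Pi_sa_s\|^2$, and summation over $s$ proves the first assertion. Thus $J=(I_{\rm com}+\Gamma)^{-1}(I_{\rm mis}+\Gamma)$, which gives (3·3). □

For a partition the schedule is unique: $a_s$ is $a$ with its first $s$ subvectors set to zero. With $H=I_{\rm com}$, and with the subscript $>s$ denoting the later subvectors,

$$\Gamma=\sum_{s=1}^{S-1}C_s,\qquad a^{\rm T}C_sa=(H_{s,>s}a_{>s})^{\rm T}H_{ss}^{-1}(H_{s,>s}a_{>s}). \tag{3·4}$$

For models not of the form (1·2), we also use $\tilde\Gamma=\sum E(C_s\mid\theta)$, where $C_s$ is formed from $H=\nabla^2U(\theta,z)$. Clearly $\tilde\Gamma=\Gamma$ under (1·2), and both vanish when $S=1$.

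## 4. Main comparison results

We use the following inequality (Brascamp & Lieb, 1976, Theorem 4.1; for convex domains see Bobkov & Ledoux, 2000). Let a density be proportional to $e^{-V}$ on an open convex set, with $\nabla^2V$ continuous and positive definite. Then every locally Lipschitz, square-integrable $f$ satisfies

$${\rm var}(f)\leq E\{\nabla f^{\rm T}(\nabla^2V)^{-1}\nabla f\}. \tag{4·1}$$

Our first task is to replace $\nabla f$ by any vector field with the same conditional means. The proof follows the pattern of Brascamp & Lieb's induction on dimension. Triangular structure enters the work of Ascolani et al. (2024) in a related way, through transport maps.

**Lemma 2.** *Let $K=K_1\times\cdots\times K_S$ be a product of bounded open convex sets, carrying the density proportional to $e^{-V}$. Suppose that $V$ is $C^2$ and $f$ is $C^1$ near the closure of $K$, and that $\nabla^2V>0$ on this closure. If a square-integrable vector field $w=(w_1,\ldots,w_S)$ satisfies*

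$$E(w_k-\nabla_kf\mid\theta_k,\ldots,\theta_S)=0\qquad(k=1,\ldots,S), \tag{4·2}$$

*then ${\rm var}(f)\leq E\{w^{\rm T}(\nabla^2V)^{-1}w\}$.*

*Proof.* For $S=1$ this is (4·1). Otherwise write $x=\theta_1$ and $y=(\theta_2,\ldots,\theta_S)$, and denote derivatives of $V$ by subscripts. Condition (4·2) with $k=1$ gives $w_x=\nabla_xf$. The marginal potential $\bar V(y)=-\log\int_{K_1}e^{-V}dx$ has Hessian

$$\bar H=E(V_{yy}\mid y)-{\rm var}(V_y\mid y).$$

By (4·1) on $K_1$, we have $\bar H\geq E(V_{yy}-V_{yx}V_{xx}^{-1}V_{xy}\mid y)>0$. Put

$$\bar f=E(f\mid y),\qquad \bar w=E(w_y\mid y)-{\rm cov}(f,V_y\mid y).$$

Then $\bar w-\nabla\bar f=E(w_y-\nabla_yf\mid y)$, so $(\bar f,\bar w)$ satisfies (4·2) for the remaining subvectors. By induction, ${\rm var}(\bar f)\leq E(\bar w^{\rm T}\bar H^{-1}\bar w)$.

Fix $y$ and let $a=\bar H^{-1}\bar w$. Since $\bar w^{\rm T}\bar H^{-1}\bar w=2a^{\rm T}\bar w-a^{\rm T}\bar Ha$, another use of (4·1) on $K_1$ gives

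$$\begin{aligned}
{\rm var}(f\mid y)+\bar w^{\rm T}\bar H^{-1}\bar w
&={\rm var}(f-a^{\rm T}V_y\mid y)+E(2a^{\rm T}w_y-a^{\rm T}V_{yy}a\mid y)\\
&\leq E\{(w_x-V_{xy}a)^{\rm T}V_{xx}^{-1}(w_x-V_{xy}a)+2a^{\rm T}w_y-a^{\rm T}V_{yy}a\mid y\}.
\end{aligned}$$

The last integrand is the maximum of $2v^{\rm T}w-v^{\rm T}(\nabla^2V)v$ over vectors $v$ with $v_y=a$. It is at most the unconstrained maximum $w^{\rm T}(\nabla^2V)^{-1}w$. Averaging over $y$ completes the proof. □

**Theorem 1.** *Suppose that $G$ is a partition and that $I_{\rm obs}>0$ on $\Theta$.*

(a) *If (1·2) holds, or if $S=1$, then $\lambda\leq\sup_\theta\rho(\theta)$.*

(b) *More generally, if $\nabla^2_{ss}U(\theta,z)>0$ for all $\theta,z$ and $s<S$, the same bound holds with $\tilde\Gamma$ in place of $\Gamma$ in (3·3). The ratio is taken to be one where $\tilde\Gamma$ is not finite.*

*Proof.* It suffices to prove (b). Denote the supremum by $r$, assume $r<1$, and put $c=r/(1-r)$. Then

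$$I_{\rm mis}+\tilde\Gamma\leq cI_{\rm obs}\quad\text{on }\Theta. \tag{4·3}$$

First restrict the posterior to a product $K$ of bounded open convex sets whose closure lies in $\Theta$. This changes none of the matrices in (4·3).

Take $h(\theta,z)$ bounded, with bounded continuous gradient in $\theta$; such functions are dense in $L^2$. For $s=S,\ldots,0$, define

$$h_{S+1}=h,\qquad h_s=E_sh_{s+1},\qquad v_s={\rm var}_s(h_{s+1}).$$

Then $f=h_0$ equals $Ph$, and

$$\sum_{s=0}^SE(v_s)={\rm var}(h)-{\rm var}(f). \tag{4·4}$$

The range of integration in $E_s$ does not depend on the conditioning variables. Hence

$$\nabla_kh_k=0,\qquad \nabla_kh_s=E_s(\nabla_kh_{s+1})-{\rm cov}_s(h_{s+1},\nabla_kU)\quad(k\neq s). \tag{4·5}$$

For $s\geq1$, differentiation is justified by compactness, and gives $|\nabla h_s|\leq{\rm const}\,(1+\sup_K|\nabla U|)$. For $s=0$ it is then justified by (3·1), which also shows that $f$ is $C^1$.

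For $0\leq s<S$, let $q_s$ be the vector whose $k$th subvector is ${\rm cov}_s(h_{s+1},\nabla_kU)$ if $k>s$, and zero otherwise. Every step $s<k$ conditions on $\theta_k,\ldots,\theta_S$. Iterating (4·5) therefore gives

$$E(\nabla_kf\mid\theta_k,\ldots,\theta_S)=-\sum_{s<k}E\{(q_s)_k\mid\theta_k,\ldots,\theta_S\}. \tag{4·6}$$

For $s\geq1$, the Cauchy–Schwarz inequality and (4·1) on $K_s$ give, for every $a$,

$$(a^{\rm T}q_s)^2\leq v_s\,{\rm var}_s(a_{>s}^{\rm T}\nabla_{>s}U)\leq v_s\,a^{\rm T}E_s(C_s)a.$$

Thus $q_s$ lies in the range of $E_s(C_s)$. With $+$ denoting the Moore–Penrose inverse, put

$$m_s=\{E_s(C_s)\}^+q_s,\qquad \tilde q_s=C_sm_s,\qquad \tilde v_s=m_s^{\rm T}C_sm_s.$$

Since $m_s$ does not depend on $\theta_s$,

$$E_s(\tilde q_s)=q_s,\qquad E_s(\tilde v_s)\leq v_s,\qquad (a^{\rm T}\tilde q_s)^2\leq\tilde v_s\,a^{\rm T}C_sa. \tag{4·7}$$

The last inequality involves $C_s$ at the current point, with no averaging. For $s=0$, (4·7) holds with $\tilde q_0=q_0$, $\tilde v_0=v_0$ and $C_0=I_{\rm mis}$.

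Now define

$$w=-\sum_{s=0}^{S-1}E(\tilde q_s\mid\theta),\qquad \sigma^2=\sum_{s=0}^{S-1}E(\tilde v_s\mid\theta).$$

The $\tilde q_s$ are integrable by (4·3) and (4·7), and their first $s$ subvectors vanish. By (4·6) and (4·7), $w$ satisfies (4·2). The Cauchy–Schwarz inequality gives

$$(a^{\rm T}w)^2\leq\sigma^2a^{\rm T}(I_{\rm mis}+\tilde\Gamma)a\leq c\,\sigma^2a^{\rm T}I_{\rm obs}a.$$

Hence $w^{\rm T}I_{\rm obs}^{-1}w\leq c\sigma^2$, and in particular $w$ is square-integrable. Lemma 2 and (4·4) yield ${\rm var}(f)\leq c\{{\rm var}(h)-{\rm var}(f)\}$, that is, ${\rm var}(Ph)\leq r\,{\rm var}(h)$.

Finally let $K$ increase to $\Theta$. Dominated convergence, applied successively for $s=S,\ldots,0$, shows that each restricted $h_s$ converges boundedly and almost everywhere to its unrestricted version. The inequality passes to the limit. □

A posterior that is log-concave only where most of its mass lies can be handled by restriction.

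**Corollary 1.** *Let $G$ be a partition. Suppose that the conditions of Theorem 1 hold on a product $K\subseteq\Theta$ of open convex sets, and give the bound $r_K$ there. Start the unrestricted symmetric sampler from a law $\mu\leq M\pi$ concentrated on $K$. After $m\geq1$ iterations, its total variation distance from $\pi$ is at most*

$$\tfrac12M^{1/2}r_K^m+2SmM\pi(K^c).$$

*Proof.* The restricted and unrestricted samplers can be coupled to agree until an unrestricted draw leaves $K$. Each draw has law at most $M\pi$, so this event has probability at most $(2S-1)mM\pi(K^c)$. By Theorem 1, the restricted sampler is within $\frac12M^{1/2}r_K^m$ of $\pi(\cdot\mid K)$, which is within $\pi(K^c)$ of $\pi$. □

We turn to general linear constraints, which may overlap or repeat. Suppose that there are constant matrices $\bar C_s$ with

$$\|\Pi_sa\|^2\leq a^{\rm T}\bar C_sa\quad\text{for all }a\text{ and }\theta. \tag{4·8}$$

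Define $\bar\Gamma$ as in (3·2), with $a_s^{\rm T}\bar C_sa_s$ in place of $\|\Pi_sa_s\|^2$. If $I_{\rm com}$ is constant, we may take $\bar\Gamma=\Gamma$. The next proof removes a perturbation gradually along a schedule, in the spirit of the shifted composition rule of Altschuler & Chewi (2023).

**Lemma 3.** *Assume (1·2) and (4·8), with $\Theta=R^d$ and $I_{\rm com}>0$. For bounded $h$, the function $f=Ph$ is locally Lipschitz. With $\sigma^2=P(h^2)-f^2$, for almost every $\theta$ and all $a$,*

$$(a^{\rm T}\nabla f)^2\leq\sigma^2\,a^{\rm T}(I_{\rm mis}+\bar\Gamma)a. \tag{4·9}$$

*Proof.* Take a minimizing schedule for $a$, and run forward sweeps from $\theta$ and from $\theta+\epsilon a$. In the first run record $z$ and the successive parameter values. In the second record the same quantities, but subtract $\epsilon a_s$ from the value after step $s$. As $a_S=0$, both records contain the true final state.

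We compare the two records by their affinity, the integral of the square root of the product of their densities. For the draw of $z$, it is

$$\exp\{B(\theta+\tfrac12\epsilon a)-\tfrac12B(\theta)-\tfrac12B(\theta+\epsilon a)\}=1-\tfrac18\epsilon^2a^{\rm T}I_{\rm mis}a+o(\epsilon^2).$$

Suppose that the records agree before step $s$. Since $a_{s-1}-a_s\in T_s$, their next entries lie in the same translate of $T_s$. There they have densities $p_0$ and $p_\epsilon$, where $p_\epsilon(x)\propto\exp\{-U(x+\epsilon a_s,z)\}$.

For almost every $z$, the function $U(\cdot,z)$ is convex with $e^{-U}$ integrable, and so grows at least linearly. Its Hessian is bounded, by (4·8) and the space-filling condition. Hence $\epsilon\mapsto p_\epsilon^{1/2}$ is continuously differentiable in $L^2$. The Fisher information of this family is a conditional variance of $a_s^{\rm T}\nabla U$, which is at most $a_s^{\rm T}\bar C_sa_s$ by (4·1) and (4·8). The affinity of $p_0$ and $p_\epsilon$ is therefore at least $1-\frac18\epsilon^2a_s^{\rm T}\bar C_sa_s$, whatever the earlier record.

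These lower bounds multiply, and marginalization cannot decrease affinity. The $L^2$ distance $\Delta_\epsilon$ between the root densities of the two final states thus satisfies

$$\Delta_\epsilon^2\leq\tfrac14\epsilon^2a^{\rm T}(I_{\rm mis}+\bar\Gamma)a+o(\epsilon^2),$$

locally uniformly in $\theta$ and $a$. In particular $f$ is locally Lipschitz. Factor the difference of the two densities as a difference of squares, and integrate it against $h-f(\theta)$. The Cauchy–Schwarz inequality gives

$$|f(\theta+\epsilon a)-f(\theta)|\leq\Delta_\epsilon\{2\sigma(\theta)+o(1)\}.$$

Letting $\epsilon\to0$ proves (4·9) wherever $f$ is differentiable. □

**Theorem 2.** *Assume (1·2), with $\Theta=R^d$ and $I_{\rm obs}>0$ everywhere. Let $G$ be any space-filling set of linear constraints.*

(a) *If $I_{\rm com}$ is constant, then $\lambda\leq\sup_\theta\rho(\theta)$.*

(b) *More generally, under (4·8) the same bound holds with $\bar\Gamma$ in place of $\Gamma$ in (3·3).*

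*Proof.* Let the supremum be $r<1$, so that $I_{\rm mis}+\bar\Gamma\leq cI_{\rm obs}$ with $c=r/(1-r)$. By (4·1) and (4·9), ${\rm var}(f)\leq cE(\sigma^2)=c\{{\rm var}(h)-{\rm var}(f)\}$. □

Thus (1·3) holds for partitions with varying information, and for general linear constraints with constant information. The two restrictions cannot be dropped together.

**Theorem 3.** *There is a smooth, strongly log-concave posterior on $R^3$, with no missing data, and a space-filling set of linear constraints for which $\lambda>\sup_\theta\rho(\theta)$.*

*Proof.* Each edge of a regular tetrahedron meets four others. By Euler's theorem on circuits, there is a sequence of edge vectors $e_1,\ldots,e_{13}$ in which each of the twelve pairs of adjacent edges occurs consecutively exactly once. Take $g_s(\theta)=e_s^{\rm T}\theta$; these constraints are space filling.

When the information is $H$, the map $I-\Pi_s$ projects onto the line through $H^{-1}e_s$. Hence $\rho=\|M_S\|^2$ is the product of the squared cosines of the twelve face angles, measured in the inner product $H^{-1}$. In an acute triangle the product of the cosines is at most $1/8$, with equality only in the equilateral case. All four faces are equilateral only if $H$ is a multiple of $I$. For $H$ near $I$ we therefore have $\rho\leq8^{-8}$, with equality only at multiples of $I$.

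Put

$$\psi(x)=\cos(x_1+x_2)+\cos(x_1+x_3)+\cos(x_2-x_3).$$

If the first two cosines vanish, the third is $\pm1$, so $\nabla^2\psi$ is never diagonal. Fix a small $\eta>0$ and let $V(\theta)=\frac12|\theta|^2+\eta\epsilon^2\psi(\theta/\epsilon)$. Its Hessian ranges over a compact set near $I$ that does not depend on $\epsilon$ and contains no multiple of $I$. Thus $\sup\rho$ is a constant strictly below $8^{-8}$.

As $\epsilon\to0$, $V$ converges uniformly to $\frac12|\theta|^2$. The stationary law of two successive iterates therefore converges in total variation to its standard normal counterpart. Under that limit, a linear function given by a left eigenvector of $J$ has autocorrelation $8^{-8}$. Its bounded truncations show that $\liminf\lambda\geq8^{-8}$. □

## 5. Attainment of the bound

Assume (1·2), with $I_{\rm obs}>0$ on $\Theta$. For $\theta_0\in\Theta$ and $n\geq1$, consider the joint density proportional to

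$$\exp\Big\{-\sum_{i=1}^nU(\theta,z_i)+n\theta^{\rm T}\nabla V(\theta_0)\Big\}. \tag{5·1}$$

Here the data and the prior have been replicated $n$ times, and the prior has been tilted to put the mode at $\theta_0$. The function $\rho$ is unchanged, and ECM converges locally at rate $\rho(\theta_0)$. Let $\lambda(n,\theta_0)$ be the rate of the sampler. The lower bound below is a normal-approximation argument of a familiar kind; the identity rests on § 4.

**Theorem 4.** *Under these assumptions, $\liminf_n\lambda(n,\theta_0)\geq\rho(\theta_0)$. If in addition $G$ is a partition, or $\Theta=R^d$ and $I_{\rm com}$ is constant, then*

$$\sup_{n,\theta_0}\lambda(n,\theta_0)=\sup_{\theta_0}\rho(\theta_0).$$

*Proof.* Evaluate all information matrices at $\theta_0$, and put

$$u=n^{1/2}(\theta-\theta_0),\qquad \tau=n^{-1/2}\sum\{t(z_i)-\nabla B(\theta_0)\}.$$

Convex functions that converge locally uniformly to a positive definite quadratic eventually have a common lower bound of linear growth. The associated densities then converge in $L^1$.

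Applied to the marginal posterior, this shows that $u$ tends in law to $N(0,I_{\rm obs}^{-1})$. Applied on translates of $T_s$, it shows that, along any convergent sequence of values of $(u,\tau)$, the law of step $s$ tends to that of the same step for $N(I_{\rm com}^{-1}\tau,I_{\rm com}^{-1})$. Along any convergent sequence of values of $u$, a Taylor expansion of $B$ shows that the conditional cumulant function of $\tau$ tends to that of $N(I_{\rm mis}u,I_{\rm mis})$.

By induction over the steps, a stationary pair $(u,u')$ of successive iterates tends in law to a normal pair with equal marginals and $E(u'\mid u)=Ju$. If $b^{\rm T}J=\rho(\theta_0)b^{\rm T}$ with $b\neq0$, then $b^{\rm T}u$ has autocorrelation $\rho(\theta_0)$ in the limit. Its bounded continuous truncations give the first assertion. The second follows on applying Theorem 1 or 2 to (5·1). □

For a given data set, one would like to replace the supremum by the value at the mode. When the complete-data information is constant, this can be done with an explicit relative error that does not depend on $G$.

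**Theorem 5.** *Assume the conditions of Theorem 2(a). Let $\hat\theta$ be the mode and $\hat I=I_{\rm obs}(\hat\theta)$. Suppose that, for some $0\leq\delta<1$ and $R>0$ with $(1-\delta)R^2>d$,*

$$(1-\delta)\hat I\leq I_{\rm obs}(\theta)\leq(1+\delta)\hat I\quad\text{whenever}\quad(\theta-\hat\theta)^{\rm T}\hat I(\theta-\hat\theta)\leq R^2. \tag{5·2}$$

*Then*

$$1-\delta-\frac{\sqrt2\,d}{R^2}-\frac{\sqrt2}{R}\ \leq\ \frac{1-\lambda}{1-\rho(\hat\theta)}\ \leq\ \Big(1+\delta+\frac4{R^2}\Big)\Big\{1-\frac d{(1-\delta)R^2}\Big\}^{-2}. \tag{5·3}$$

*Proof.* Choose affine coordinates in which $\hat\theta=0$ and the constant matrix $I_{\rm com}+\Gamma$ is $I$. Then $I_{\rm mis}+\Gamma=I-I_{\rm obs}$, and $\kappa=1-\rho(\hat\theta)$ is the smallest eigenvalue of $\hat I$. Write $\ell(\theta)=(\theta^{\rm T}\hat I\theta)^{1/2}$. Convexity and (5·2) give

$$\theta^{\rm T}\nabla V\geq(1-\delta)\min(\ell^2,R\ell). \tag{5·4}$$

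For the lower bound we use a weighted form of (4·1), of the kind studied by Arnaudon, Bonnefont & Joulin (2018). Put $\epsilon=\sqrt2\,d/R^2+\sqrt2/R$ and $k=\kappa(1-\delta-\epsilon)$. We may assume $k>0$. Define

$$L=\Delta-\nabla V^{\rm T}\nabla,\qquad \psi=\frac{\sqrt2\,(R^2+\kappa|\theta|^2)^{1/2}}{(1-k)R},\qquad W=-L\psi-|\nabla\psi|^2.$$

Since $1-k\geq\sqrt2/R$, differentiation gives

$$(1-k)(\Delta\psi+|\nabla\psi|^2)\leq\frac{\kappa}{R^2}\Big(\sqrt2\,d+\frac2{1-k}\Big)\leq\kappa\epsilon.$$

Where $\ell\leq R$, we have $I_{\rm obs}\geq(1-\delta)\kappa I$ and $\nabla V^{\rm T}\nabla\psi\geq0$. Where $\ell>R$, we have $R^2+\kappa|\theta|^2\leq2\ell^2$, so (5·4) gives $(1-k)\nabla V^{\rm T}\nabla\psi\geq(1-\delta)\kappa$. In both cases $I_{\rm obs}+(1-k)WI\geq kI$, or equivalently

$$k(I-I_{\rm obs})\leq(1-k)(I_{\rm obs}+WI). \tag{5·5}$$

For smooth $\phi$ of compact support, expanding $E|\nabla\phi-\phi\nabla\psi|^2\geq0$ and integrating by parts gives $E|\nabla\phi|^2\geq E(W\phi^2)$. Apply this to the partial derivatives of a smooth $u$ of compact support. Further integration by parts yields

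$$E(Lu)^2=E\sum_{i,j}(\partial_i\partial_ju)^2+E(\nabla u^{\rm T}I_{\rm obs}\nabla u)\geq E\{\nabla u^{\rm T}(I_{\rm obs}+WI)\nabla u\}.$$

With $f$ and $\sigma$ as in Lemma 3, (4·9) and (5·5) now give

$$\{E(fLu)\}^2=\{E(\nabla f^{\rm T}\nabla u)\}^2\leq\frac{1-k}k\,E(\sigma^2)\,E(Lu)^2.$$

The functions $Lu$ are dense among functions of mean zero in $L^2(\pi)$. Indeed, if $\phi$ is orthogonal to all of them, it is smooth by elliptic regularity and $L\phi=0$. Then $E|\nabla(\chi\phi)|^2=E(\phi^2|\nabla\chi|^2)$ for every smooth cut-off function $\chi$, which forces $\phi$ to be constant. Consequently $k\,{\rm var}(f)\leq(1-k)\{{\rm var}(h)-{\rm var}(f)\}$, and $1-\lambda\geq k$.

For the upper bound, take a unit vector $a$ with $\hat Ia=\kappa a$. Under the joint posterior, $\xi=\theta-E(\theta\mid z)$ is $N(0,I_{\rm com}^{-1})$ and independent of $z$. The next iterate satisfies $E(\theta'\mid\theta,z)=\theta-N\xi$. By Lemma 1,

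$$E\{a^{\rm T}\theta\,(a^{\rm T}\theta-a^{\rm T}\theta')\}=a^{\rm T}NI_{\rm com}^{-1}a=1,$$

so that $1-\lambda\leq1/{\rm var}(a^{\rm T}\theta)$.

Now let $\chi=(1-\ell^2/R^2)_+$ and $\zeta=\chi\,a^{\rm T}\nabla V-a^{\rm T}\nabla\chi$. Integration by parts gives $E(\zeta)=0$, $E(\zeta\,a^{\rm T}\theta)=E(\chi)$ and

$$E(\zeta^2)=E\{\chi^2a^{\rm T}I_{\rm obs}a+(a^{\rm T}\nabla\chi)^2\}\leq\kappa(1+\delta+4/R^2).$$

Since $E(\theta^{\rm T}\nabla V)=d$, (5·4) gives $E(\chi)\geq1-d/\{(1-\delta)R^2\}$. The inequality ${\rm var}(a^{\rm T}\theta)\geq\{E(\chi)\}^2/E(\zeta^2)$ completes the proof. □

**Corollary 2.** *In Example 3, let the $x_i$ be independent $N(0,\Sigma)$ with $\Sigma>0$. Let the responses follow the model with parameter $\theta^*$, where $\theta^{*{\rm T}}\Sigma\theta^*$ stays bounded. If $n\to\infty$ and $d/n\to0$, the posterior is proper with probability tending to one, and*

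$$\sup_G\left|\frac{1-\lambda}{1-\rho(\hat\theta)}-1\right|\to0$$

*in probability. The supremum is over all finite space-filling sets of linear constraints.*

*Proof.* A linear change of parameter permutes the sets $G$, so we may take $\Sigma=I$. The function $\omega$ in (2·2) is Lipschitz with values in $(0,1)$. Since $|\theta^*|$ is bounded, the Fisher information $F=E\{\omega(y_1x_1^{\rm T}\theta^*)x_1x_1^{\rm T}\}$ satisfies $c_0I\leq F\leq I$ for a fixed $c_0>0$.

Sample second-moment matrices of independent, identically distributed, uniformly sub-Gaussian vectors are consistent in operator norm when $d/n\to0$ (Vershynin, 2012, Remark 5.40). Thus $n^{-1}I_{\rm com}-I$ and $n^{-1}I_{\rm obs}(\theta^*)-F$ tend to zero. We work on the event $I_{\rm com}\leq4nI$.

For $m>0$ and a unit vector $a$, put

$$\gamma(a)=\Big\{n^{-1}\sum(|a^{\rm T}x_i|-m)_+^2\Big\}^{1/2},\qquad \epsilon_m^2=E\{\gamma(a)^2\}.$$

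The constant $\epsilon_m$ depends only on $m$, and tends to zero as $m\to\infty$. Gaussian concentration gives ${\rm pr}\{\gamma(a)>2\epsilon_m\}\leq\exp(-n\epsilon_m^2/2)$. The function $\gamma$ is 2-Lipschitz, and the unit sphere has an $\epsilon_m$-net with at most $(3/\epsilon_m)^d$ points. Hence $\sup_a\gamma(a)\leq4\epsilon_m$ with probability tending to one.

Using $u^2\leq2m^2+2(|u|-m)_+^2$, we obtain, simultaneously for all $\theta$,

$$n^{-1}\|I_{\rm obs}(\theta)-I_{\rm obs}(\theta^*)\|_{\rm op}\leq4m^2\,{\rm Lip}(\omega)\,|\theta-\theta^*|+32\epsilon_m^2.$$

So $n^{-1}I_{\rm obs}$ is as close as desired to $F$ on a sufficiently small ball of fixed radius about $\theta^*$.

The score at $\theta^*$ has mean zero and variance $nF$, and so has length $O_p\{(nd)^{1/2}\}=o_p(n)$. By convexity, with probability tending to one the mode exists and the posterior is proper, and $|\hat\theta-\theta^*|=o_p(1)$. For each fixed $\delta\in(0,1)$, condition (5·2) therefore holds with probability tending to one, with $R$ a fixed multiple of $n^{1/2}$. That condition does not involve $G$, and (5·3) gives the result. □

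In particular, the spectral gap of the Albert–Chib sampler differs by $o_p(1)$ from the smallest eigenvalue of $F$.

## 6. Discussion

Meng & Rubin (1993, Theorem 4) showed for exponential families that ECM inherits its convergence from conditional maximization with complete data. There is a quantitative counterpart for simulation. Let $\rho_{\rm EM}$ and $\rho_{\rm CM}$ be the local rates of EM and of the symmetric complete-data sweep. By (3·3), $1-\rho$ is the minimum over $a$ of a product of two ratios, whose separate minima are $1-\rho_{\rm EM}$ and $1-\rho_{\rm CM}$. Whenever (1·3) holds, therefore,

$$1-\lambda\geq\inf_\theta\,\{1-\rho_{\rm EM}(\theta)\}\{1-\rho_{\rm CM}(\theta)\}.$$

The augmentation and the blocking can thus be assessed separately.

With one block, Theorem 1 does not require an exponential family. In the Pólya–Gamma sampler for logistic regression (Polson, Scott & Windle, 2013), an observation with linear predictor $\eta$ contributes observed and complete information in the ratio $\eta/\sinh\eta$. A normal prior restricted to $\{\theta:\max_i|x_i^{\rm T}\theta|<b\}$ therefore gives $1-\lambda\geq b/\sinh b$, for every design and every set of responses. More generally, $\lambda$ is unchanged by reparameterization within blocks, so Theorem 1 may be applied in whichever such coordinates satisfy its conditions.

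The results have several limits. The supremum in (1·3) may equal one because of remote parameter values; Corollary 1 and Theorem 5 are two remedies. Nothing here controls movement between separate modes. For the forward sweep we bound the contraction in one iteration, and do not claim that its asymptotic rate is bounded by that of forward ECM. Finally, nonlinear constraints are covered only when a change of parameter makes them linear. Theorem 3 shows that the space-filling condition alone does not suffice for (1·3), even for linear constraints and a strongly log-concave posterior.
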